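# A short proof that sparse halfspaces can be learned actively under arbitrary bounded noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Shen and Awasthi (2020) proved that homogeneous $s$-sparse halfspaces in $\mathbb R^d$ can be learned in polynomial time from $\tilde O\big(\frac{s}{(1-2\eta)^4}\operatorname{polylog}(d,\frac1\epsilon,\frac1\delta)\big)$ labels, when the examples are isotropic log-concave and each label is flipped with probability at most $\eta<\frac12$. We give an elementary proof of this guarantee using a different algorithm. The algorithm is one loop started at zero: average $yx$ over a band, take a step, soft-threshold, and rescale. The analysis is one induction on the Euclidean distance to the target. It uses no initialization procedure, mirror descent, regret bound, martingale inequality or online-to-batch conversion. The main new ingredient is a rule for the length of the iterate, which lets the same inequality cover every round.

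## 1 Introduction

A learner of halfspaces often faces three demands at once, and each has its own standard tools.

**Noise-tolerant learning.** Under bounded (Massart) noise, the label of each example is flipped with an unknown, example-dependent probability of at most $\eta<\frac12$. Neither a single averaging step nor a single hinge loss minimization reaches arbitrarily small excess error in this model [1], so known algorithms iterate.

**Label-efficient learning.** An active learner pays only for the labels it requests. Requesting them near the current decision boundary can make their number logarithmic in $1/\epsilon$ [2, 3].

**Attribute-efficient learning.** If the target has $s\ll d$ nonzero coordinates, the number of labels should be nearly linear in $s$ and polylogarithmic in $d$.

Zhang, Shen and Awasthi [16] first met all three demands, under isotropic log-concave distributions, with polynomial dependence on $\frac1{1-2\eta}$. They run $p$-norm mirror descent in phases. In each phase a regret inequality and a martingale bound control the average of a proximity function, and an online-to-batch argument turns this into a bound on the angle. The proximity function is also small near the negative of the target, so a separate two-stage initialization is required.

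Zhang and Li [15] simplified the update, allowed more distributions, and lowered the exponent of $\frac1{1-2\eta}$ to the optimal value $2$. They keep the phases and the regret analysis, and they initialize by selecting among repeated randomized runs. Diakonikolas et al. [6] analyze a simple nonconvex gradient method, but it is passive and its sample size is polynomial in $d$ and $1/\epsilon$. This leaves a *question*: does the theorem of [16] follow from a direct Perceptron-style calculation?

### 1.1 Summary of our contributions

We show that it does. Under the assumptions of [16], our algorithm runs in polynomial time and requests
$$O\left(\frac{s}{(1-2\eta)^4}\,\ln\frac e\epsilon\,\ln\frac{d\ln(e/\epsilon)}{\delta(1-2\eta)}\right)$$
labels. This has two logarithmic factors, where the final bound in the proof of [16] has four. The only substantial results we import are the standard density bounds for log-concave distributions and Bernstein's inequality for independent variables. We do not recover the sharper noise exponent of [15].

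*Table 1: Ingredients of the analyses.*

| Work | Initialization | Progress argument | Concentration |
|---|---|---|---|
| [16] | thresholded average, then constrained mirror descent | phases, regret, online-to-batch | martingales |
| [15] | repeated randomized runs, then selection | phases, regret, online-to-batch | martingales |
| **This work** | none | expanding a square | i.i.d. averages |

### 1.2 An overview of our techniques

Let $u$ be the unit target vector. We maintain a vector within distance $r$ of $u$, and shrink $r$ geometrically from $1$.

**1) Band averages.** Let $g$ be the mean of $yx$ over a thin band around the hyperplane $w^\perp$. Then $g$ is nearly orthogonal to $w$, has bounded norm, and satisfies $g\cdot u\gtrsim(1-2\eta)\sin\theta(w,u)$. This use of the band comes from [16], and the plain update $yx$ from [15]; see also [6].

**2) Rescaling in place of initialization.** The gain from a step along $g$ is proportional to $\sin\theta(w,u)$. This can be small while $\|w-u\|$ is large, because $w$ may have the wrong length or sign. We therefore give the iterate length $\sqrt{1-r^2}$, the length of a tangent from the origin to the ball of radius $r$ around $u$. Rescaling to this length keeps a point in the ball, and places it well inside when its angle is small. Thus the step makes progress at large angles, and the rescaling does so at small ones. For $r=1$ the length is zero, and the zero vector is indeed within distance $1$ of $u$. Afterwards $r<1$, so the angle is always acute.

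**3) Soft thresholding in place of mirror descent.** A sample average estimates $g$ in $\ell_\infty$ with only logarithmic dependence on $d$. Soft thresholding at the level of the error cancels its effect outside the support of $u$, so only $s$ coordinates contribute. This property of soft thresholding is classical [8].

## 2 Preliminaries

**Active learning in the PAC model.** Let $D$ be a distribution on $\mathbb R^d\times\{-1,1\}$ with marginal $D_X$. The oracle $\mathrm{EX}$ returns an independent $x\sim D_X$, and the oracle $\mathcal O$ labels such an $x$ according to $D$. Write $h_w(x)=\operatorname{sign}(w\cdot x)$ and $\operatorname{err}(h_w,D)=\mathbb P_D(h_w(x)\ne y)$.

**Vectors.** The norm $\|\cdot\|$ is Euclidean, and $\theta(v,w)$ is the angle between $v$ and $w$. Let $\hat w=w/\|w\|$, with the convention $\hat 0=0$. Soft thresholding at level $\lambda$ is defined by
$$S_\lambda(w)_j=\operatorname{sign}(w_j)\max(|w_j|-\lambda,0).$$
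Let $B_{w,b}=\{x:|\hat w\cdot x|\le b\}$, and let $D_{w,b}$ be $D$ conditioned on $x\in B_{w,b}$. In particular, $D_{0,b}=D$. One draw from $D_{w,b}$ costs one label: call $\mathrm{EX}$ until a point lands in the band, and then call $\mathcal O$.

**Distributional assumptions.** These are the assumptions of [16].

**Assumption 1.** There are a unit vector $u$ with at most $s$ nonzero coordinates and a number $\eta\in[0,\frac12)$ such that $\mathbb P(y\ne h_u(x)\mid x)\le\eta$ for every $x$.

**Assumption 2.** $D_X$ is isotropic log-concave, that is, it has a log-concave density, mean zero and identity covariance.

We write $\beta=1-2\eta$ and $\sigma(w)=\operatorname{dist}(u,\mathbb Rw)$. Thus $\sigma(0)=1$, and $\sigma(w)=\sin\theta(w,u)$ for $w\neq0$. We take $d\ge2$. For $d=1$, a majority vote of $O(\beta^{-2}\ln\frac2\delta)$ values of $y\operatorname{sign}(x)$ finds $u$ with probability $1-\delta$, by Hoeffding's inequality.

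We use two standard facts. Appendix F derives the first from [11].

**Lemma 1.** There is an absolute constant $A\ge1$ with the following property. Under Assumption 2, for any orthonormal $p_1,p_2$, the pair $z=(p_1\cdot x,\,p_2\cdot x)$ has a density $f$ satisfying
$$f(z)\ge 1/A\quad\text{for }\|z\|\le1/A,\qquad f(z)\le Ae^{-\|z\|/A}\quad\text{for all }z.$$

**Lemma 2** (Bernstein's inequality [14, Sections 2.7–2.8])**.** For each $M\ge1$ there is $c_M>0$ with the following property. If $Z_1,\dots,Z_m$ are i.i.d. and $\mathbb P(|Z_1|>a)\le Me^{-a/M}$ for all $a\ge0$, then for all $\tau\in(0,1]$,
$$\mathbb P\Big(\Big|\frac1m\sum_{i=1}^m Z_i-\mathbb EZ_1\Big|>\tau\Big)\le2e^{-c_Mm\tau^2}.$$

From now on we fix the absolute constants $M=32A^5$ and $K=\max(M^2,1/c_M)$.

## 3 Main Algorithm

The parameters are
$$\gamma=\frac{\beta}{K^3},\qquad r_t=(1-\gamma^2)^t,\qquad \alpha_t=\gamma r_t,\qquad \tau=\frac{\gamma}{2\sqrt s},$$
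$$T=\min\{t:r_t\le\epsilon/K\},\qquad m=\Big\lceil\frac K{\tau^2}\ln\frac{2dT}\delta\Big\rceil .$$
Here $r_t$ is the distance bound in round $t$, and $\alpha_t$ serves as both step size and bandwidth. The number $\tau$ is the coordinatewise accuracy of each sample average.

> **Algorithm 1.**
>
> **Input:** $\epsilon,\delta\in(0,1)$, noise bound $\eta$, sparsity $s$.
>
> Set $v_0=0$. For $t=0,\dots,T-1$:
>
> 1. *Rescale:* $w_t=\sqrt{1-r_t^2}\;\hat v_t$.
> 2. *Average:* draw $m$ fresh examples $(x_i,y_i)$ from $D_{w_t,\alpha_t}$, and let $\bar g_t=\frac1m\sum_{i=1}^m y_ix_i$.
> 3. *Step and threshold:* $v_{t+1}=S_{\alpha_t\tau}(w_t+\alpha_t\bar g_t)$.
>
> **Return** $\tilde u=\hat v_T$.

The algorithm solves no optimization problem. It spends $O(d)$ arithmetic operations per call to $\mathrm{EX}$.

## 4 Performance Guarantees

Assumptions 1 and 2 are in force throughout.

**Theorem 3 (Main result).** For every $\eta\in[0,\frac12)$ and $\epsilon,\delta\in(0,1)$, with probability at least $1-\delta$ the output of Algorithm 1 satisfies
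$$\operatorname{err}(h_{\tilde u},D)-\operatorname{err}(h_u,D)\le\epsilon .$$
The number of labels requested is
$$O\left(\frac s{\beta^4}\ln\frac e\epsilon\,\ln\frac{d\ln(e/\epsilon)}{\delta\beta}\right)=\tilde O\left(\frac{s}{(1-2\eta)^4}\operatorname{polylog}\Big(d,\frac1\epsilon,\frac1\delta\Big)\right),$$
and the expected running time is polynomial in $d$, $\frac1\epsilon$, $\frac1\beta$ and $\ln\frac1\delta$.

The proof, in Appendix B, combines a probabilistic statement with a deterministic one.

**Sampling step.** The first statement describes the average over a band. It is proved in Appendix E.

**Lemma 4 (Band averages).** Let $w\in\mathbb R^d$, $b\in(0,1]$ and $g=\mathbb E_{D_{w,b}}[yx]$. Then:

1. $|g\cdot w|\le b\|w\|$, $\ \|g\|\le K$, and $g\cdot u\ge\beta\sigma(w)/K$.
2. If $\bar g$ is the average of $yx$ over $m$ independent draws from $D_{w,b}$ and $\tau\in(0,1]$, then $\mathbb P(\|\bar g-g\|_\infty>\tau)\le2de^{-m\tau^2/K}$.
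3. $\mathbb P_{D_X}(B_{w,b})\ge b/K$.

**Contraction step.** The second statement says that a round with an accurate average always makes progress. It is proved in Appendix D. Write $g_t=\mathbb E_{D_{w_t,\alpha_t}}[yx]$.

**Theorem 5 (Contraction).** Let $0\le t<T$. If $\|v_t-u\|\le r_t$ and $\|\bar g_t-g_t\|_\infty\le\tau$, then $\|v_{t+1}-u\|\le r_{t+1}$.

### 4.1 Implication for supervised learning

A passive learner can run Algorithm 1 by discarding the examples outside the current band. Its sample size is the number of calls to $\mathrm{EX}$, which Appendix C bounds as follows.

**Theorem 6.** Algorithm 1 calls $\mathrm{EX}$ at most $O\big(\frac{s}{\beta^5\epsilon}\ln\frac{d\ln(e/\epsilon)}{\delta\beta}\big)$ times, both in expectation and with probability at least $1-\delta$.

Running with $\delta/2$ and stopping when this budget is exhausted therefore gives Theorem 3 with a worst-case polynomial running time.

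## 5 Conclusion and Discussion

The main theorem of [16] follows from one contraction inequality, once the iterate is kept at the right length. The longer analyses give finer information in some respects. The refinement phases of [16], and the whole algorithm of [15], have label cost proportional to $\beta^{-2}$. The separate bound of [16] on unlabeled examples also has a better dependence on $\beta$ than Theorem 6 when $\epsilon\ll\beta$.

Our exponent $4$ arises because halving the distance takes about $\beta^{-2}$ rounds, each with a fresh sample of size about $s\beta^{-2}\ln d$. It would be interesting to reach the exponent $2$ with an equally short argument.

## Appendix A. Additional Related Works

Comparing a linear gain with a quadratic loss is the classical analysis of the Perceptron [12]. Gradient steps tied to a geometrically decreasing bound on the angle appear in [5, 7], for Gaussian marginals. Shen [13] adapts the mirror descent framework of [16] to adversarial noise, again with a separate initialization.

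Iterative soft thresholding is a standard method for sparse linear problems [4]. Our splitting of $\bar g_t$ into a part bounded in $\ell_2$ and a part bounded in $\ell_\infty$ is a short-flat decomposition in the sense of [9]. To our knowledge, what is new here is the rescaling rule of Lemma 7, and its combination with these tools into one induction starting from zero.

## Appendix B. Proof of Theorem 3

Condition on the rounds before round $t$. Then $w_t$ is fixed and the $m$ new examples are i.i.d. By Lemma 4(2) and the choice of $m$, the bound $\|\bar g_t-g_t\|_\infty\le\tau$ fails with probability at most $\delta/T$. So with probability at least $1-\delta$ it holds in every round. Since $\|v_0-u\|=1=r_0$, Theorem 5 and induction then give
$$\|v_T-u\|\le r_T\le\epsilon/K<1.$$

Hence $\theta=\theta(v_T,u)$ is acute and $\sin\theta\le\epsilon/K$, so $\theta\le\pi\epsilon/(2K)$. In a plane containing $\tilde u$ and $u$, the two classifiers disagree on two sectors of angle $\theta$. Lemma 1 in polar coordinates gives
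$$\operatorname{err}(h_{\tilde u},D)-\operatorname{err}(h_u,D)\le\mathbb P\big(h_{\tilde u}(x)\ne h_u(x)\big)\le2\theta\int_0^\infty Ae^{-\rho/A}\rho\,d\rho=2A^3\theta\le\epsilon .$$

The algorithm requests $mT$ labels, where
$$T\le\Big\lceil\gamma^{-2}\ln\frac K\epsilon\Big\rceil=O\Big(\beta^{-2}\ln\frac e\epsilon\Big),\qquad m=O\Big(s\beta^{-2}\ln\frac{2dT}\delta\Big).$$
The running time follows from Theorem 6. ∎

## Appendix C. Proof of Theorem 6

By Lemma 4(3), whatever the past, each call to $\mathrm{EX}$ in round $t$ lands in the band with probability at least $\alpha_t/K$. Since $r_{T-1}>\epsilon/K$, the expected number of calls is at most
$$N:=\sum_{t<T}\frac{mK}{\gamma r_t}\le\frac{mK}{\gamma r_{T-1}}\sum_{j\ge0}(1-\gamma^2)^j\le\frac{mK^2}{\gamma^3\epsilon}.$$
By the Chernoff bound, round $t$ needs more than $\lceil 2mK/\alpha_t\rceil$ calls with probability at most $e^{-m/4}\le\delta/T$. So with probability at least $1-\delta$ there are at most $3N$ calls in total. ∎

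## Appendix D. Analysis of One Round: Proof of Theorem 5

We first record the effects of rescaling and thresholding.

**Lemma 7 (Rescaling).** If $\|v-u\|\le r<1$ and $w=\sqrt{1-r^2}\,\hat v$, then $\sigma(w)\le r$ and
$$\|w-u\|^2\le r^2-\|w\|\,r\,(r-\sigma(w)).$$

*Proof.* Since $v\cdot u\ge1-r>0$, the vector $v$ is nonzero and $\theta=\theta(v,u)$ is acute. Put $\rho=\|w\|=\sqrt{1-r^2}$ and $\sigma=\sigma(w)=\sin\theta$. As $v\in\mathbb Rw$, we have $\sigma\le\|v-u\|\le r$, and so $\cos\theta\ge\rho$. Using $\cos\theta+\rho\le2$,
$$r^2-\|w-u\|^2=2\rho(\cos\theta-\rho)\ge\rho(\cos^2\theta-\rho^2)=\rho(r^2-\sigma^2)\ge\rho\, r(r-\sigma).\qquad∎$$

**Lemma 8 (Soft thresholding).** If $q,\xi\in\mathbb R^d$ and $\|\xi\|_\infty\le\lambda$, then
$$\|S_\lambda(q+\xi)-u\|\le\|q-u\|+2\lambda\sqrt s.$$

*Proof.* Let $v=S_\lambda(q+\xi)$. Every coordinate satisfies both $|v_j|\le|q_j|$ and $|v_j-q_j|\le2\lambda$. Use the first bound where $u_j=0$ and the second elsewhere, to get
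$$|v_j-u_j|\le|q_j-u_j|+2\lambda\,\mathbf 1\{u_j\ne0\}.$$
The triangle inequality in $\ell_2$ gives the claim. ∎

*Proof of Theorem 5.* Drop the subscript $t$ from $w_t,r_t,\alpha_t,g_t,\bar g_t$, and let $\sigma=\sigma(w)$. We have
$$\|w-u\|^2\le r^2-2K^2\gamma^2r(r-\sigma).\tag{1}$$
Indeed, for $t=0$ both sides equal $1$, because $w=0$ and $r=\sigma=1$. For $t\ge1$, (1) follows from Lemma 7, because $\|w\|\ge\sqrt{1-r_1}=\gamma\ge2K^2\gamma^2$.

Lemma 4(1) with $b=\alpha=\gamma r$ gives $g\cdot u\ge K^2\gamma\sigma$, $\ g\cdot w\le\gamma r$ and $\|g\|\le K$. When we expand the square and apply (1), the terms in $\sigma$ cancel:
$$\begin{aligned}
\|w+\alpha g-u\|^2&=\|w-u\|^2-2\alpha\,g\cdot u+2\alpha\,g\cdot w+\alpha^2\|g\|^2\\
&\le r^2-2K^2\gamma^2r(r-\sigma)-2K^2\gamma^2r\sigma+(2+K^2)\gamma^2r^2\\
&=\big(1-(K^2-2)\gamma^2\big)r^2\\
&\le(1-2\gamma^2)^2r^2 .
\end{aligned}$$
The last line uses $K^2\ge6$.

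Now apply Lemma 8 with $q=w+\alpha g$, $\xi=\alpha(\bar g-g)$ and $\lambda=\alpha\tau$. Since $2\lambda\sqrt s=\gamma^2r$,
$$\|v_{t+1}-u\|\le(1-2\gamma^2)r+\gamma^2r=r_{t+1}.\qquad∎$$

## Appendix E. Analysis of Band Averages: Proof of Lemma 4

Fix a unit vector $v$ and let $\nu=\operatorname{dist}(v,\mathbb Rw)$. Choose orthonormal $p_1,p_2$ with $v=\kappa p_1+\nu p_2$, taking $p_1=\hat w$ if $w\ne0$, and $p_2=v$, $\kappa=0$ if $w=0$. Put $z_i=p_i\cdot x$. In both cases
$$v\cdot x=\kappa z_1+\nu z_2,\qquad\text{and}\qquad|\kappa z_1|\le1\ \text{ on }B_{w,b}.$$

**A density bound.** Under $D_{w,b}$, the density of $z$ is at most
$$\phi(z_1)\,e^{-|z_2|/(2A)}\qquad\text{for some }\phi\ge0\text{ with }\textstyle\int\phi\le4A^4.\tag{2}$$
If $w=0$ there is no conditioning, and Lemma 1 allows $\phi(z_1)=Ae^{-|z_1|/(2A)}$.

If $w\ne0$, the band contains the rectangle $|z_1|\le\frac b{2A}$, $|z_2|\le\frac1{2A}$, on which $f\ge1/A$. So the band has probability at least $b/A^3$, and Lemma 1 allows $\phi(z_1)=\frac{A^4}b\mathbf 1\{|z_1|\le b\}$. This also proves item 3, which is trivial for $w=0$.

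All probabilities and expectations below are under $D_{w,b}$.

**Upper bounds.** Integrating (2) gives, for $a\ge0$,
$$\mathbb P(|v\cdot x|>1+a)\le\mathbb P(|z_2|>a)\le16A^5e^{-a/(2A)}.$$
As $M=32A^5$, it follows that $\mathbb P(|y\,v\cdot x|>a)\le Me^{-a/M}$ for all $a\ge0$ and all unit $v$. Lemma 2 for each of the $d$ coordinate vectors, with a union bound, gives item 2.

Integrating the same tail gives $g\cdot v\le\mathbb E|v\cdot x|\le M^2$ for every unit $v$, so $\|g\|\le K$. The bound $|g\cdot w|\le b\|w\|$ holds by the definition of the band.

**Lower bound.** Take $v=u$, so that $\nu=\sigma(w)$. For each fixed $z_1$, the condition $|u\cdot x|<a\nu$ confines $z_2$ to an interval of length at most $2a$. By (2), this event has probability at most $8A^4a$, which equals $\frac12$ at $a=1/(16A^4)$. Hence $\mathbb E|u\cdot x|\ge\sigma(w)/(32A^4)$.

Finally, Assumption 1 gives $\mathbb E[y\mid x]\,(u\cdot x)\ge\beta|u\cdot x|$ for every $x$. Therefore
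$$g\cdot u\ge\beta\,\mathbb E|u\cdot x|\ge\beta\sigma(w)/K,$$
which completes item 1. ∎

## Appendix F. Basic Facts about Isotropic Log-concave Distributions

Lovász and Vempala [11, Theorems 5.1 and 5.14] give the following. Every two-dimensional orthogonal projection of an isotropic log-concave distribution has an isotropic log-concave density $f$. Moreover, for an absolute constant $c\in(0,1)$, this density satisfies $f(z)\ge c$ for $\|z\|\le c$, and $f(z)\le1/c$ everywhere. Exponential decay is a known consequence (see [10]), and we include the short argument.

*Proof of Lemma 1.* Let $A=3/c^2$. The lower bound is immediate, since $1/A\le c$.

Suppose $z\neq0$ and $f(z)\ge c/e$. Consider the triangle with apex $z$ whose base is the diameter of the disc $\{\|z'\|\le c\}$ perpendicular to $z$. It has area $c\|z\|$, and $f\ge c/e$ on it by log-concavity. Since $f$ integrates to $1$, we get $\|z\|\le e/c^2<A$.

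Thus $f<c/e\le f(0)/e$ on the circle of radius $A$. Concavity of $\ln f$ along rays from the origin gives $f(z)\le f(0)e^{-\|z\|/A}$ for $\|z\|\ge A$. Together with $f\le1/c$, this yields, for all $z$,
$$f(z)\le\frac ec\,e^{-\|z\|/A}\le Ae^{-\|z\|/A}.\qquad∎$$
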